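# A Short Proof of the Kawano–Moreschini–Cucuzzella Theorem on Sampled-data Output Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the output consensus theorem of Kawano, Moreschini, and Cucuzzella. The theorem concerns a strictly Krasovskii passive sampled plant and a passive controller, subject to two asymptotic conditions and confined to a compact set. We check consensus on limit trajectories, whose outputs are constant. This removes the convergence argument of the original proof, one step of which is invalid, and it needs no additional hypothesis. The same lemma proves the convergence part of their stabilization theorem. The asymptotic stability part is false as stated, and for continuous closed loops we give the exact missing condition. For midpoint discretizations of linear port-Hamiltonian systems with positive definite energy and damping, both problems reduce to eigenvector calculations.

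**Index Terms:** Discrete-time systems, Krasovskii passivity, limit trajectories, output consensus, stabilization.

## I. Introduction

Passivity turns the analysis of a feedback loop into the addition of two energy inequalities. In Krasovskii passivity [1], the supplied power involves the rate of change of the input, which suits controllers with integral action. Kawano, Moreschini, and Cucuzzella [2] carried this notion over to sampled nonlinear systems. They designate two theorems as main results, one on stabilization [2, Theorem 4.3] and one on output consensus under constant disturbances [2, Theorem 5.2]. The second has the more involved proof and is our principal subject, but we treat both. All comments on [2] refer to its arXiv version of June 2023.

*Literature review:* The continuous-time consensus theorem is proved in [3, Theorem 4.2] by Barbalat's lemma. The only proof of the sampled version that we know is the one in [2]. It invokes a discrete-time invariance principle and then follows a chain of limits along the given trajectory. Our tools are classical. Taking limits of shifted trajectories is the mechanism behind invariance principles; see [4], and [5] for systems without uniqueness of solutions. Stability criteria with semidefinite Lyapunov functions are due, in discrete time, to Iggidr and Bensoubaya [6] and Grizzle and Kang [7]. For linear port-Hamiltonian systems (PHSs), we use the conjugacy between the midpoint and trapezoidal rules [8] and the Cayley transform, see, *e.g.*, [9]. Everything needed from these works is proved below.

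*Contributions:* The simplification comes from applying the hypotheses of the consensus theorem to a limit trajectory instead of the given one. The results are the following.

- We prove [2, Theorem 5.2] at full strength, using one telescoping sum and one diagonal subsequence.
- The same lemma gives [2, Theorem 4.3(a)]. We refute part (b) as stated, and we prove it for continuous closed loops under an extra condition that is also necessary.
- We prove the stabilization and consensus conclusions of [2, Theorems 4.5 and 5.3] for linear PHSs without their invertibility hypotheses, and we correct the claim made there about the consensus value.

*Organization:* Section II locates the difficulty and recalls the definitions. Section III contains the lemma. Sections IV and V deal with consensus and stabilization, each with an illustration by linear PHSs. Section VI gives two examples, and Section VII concludes. The theorems are proved in the Appendices.

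*Notation:* We write $\mathbb Z_+$ for the non-negative integers, $\mathbf 1$ for the all-ones vector in $\mathbb R^m$, and $v^\dagger$ for the conjugate transpose. The symbols $\succ0$ and $\succeq0$ indicate symmetric positive definite and semidefinite matrices, and $|v|_P^2:=v^\dagger Pv$. For a fixed sampling period $\delta>0$ and a sequence $a_k$, put

$$\Delta a_k:=\frac{a_{k+1}-a_k}{\delta},\qquad \sigma a_k:=s(a_k,a_{k+1}).\tag{1}$$

Here $s$ is, in each dimension, a fixed continuous map with $s(a,a)=a$. The *midpoint rule* is $s(a,b)=(a+b)/2$. A *trajectory* is any sequence that satisfies the equations at hand. It is indexed by $\mathbb Z_+$ unless stated otherwise.

## II. Motivation and Review on Krasovskii Passivity

### A. Motivation

Consensus means $E^\top y_k\to0$, where the kernel of $E^\top$ is spanned by $\mathbf 1$. The hypotheses in [2] speak only of $E^\top\sigma y_k$, which can miss oscillations: under the midpoint rule, $y_k=(-1)^kv$ has $\sigma y_k=0$.

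To pass from $\sigma y_k$ to $y_k$, the proof in [2] argues successively that $\sigma x_k$, $y_k$, and $\sigma y_k$ converge. The first of these limits is inferred from $\Delta\sigma x_k\to0$. However, a bounded sequence with vanishing increments need not converge, and Section VI-A shows that this happens under the hypotheses of the theorem. On a limit trajectory the increments are exactly zero. There $\sigma y_k=y_k$, and the whole passage is unnecessary.

### B. Definition

Consider the sampled plant

$$\Delta x_k=f(\sigma x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\tag{2}$$

with $f$ continuous. An unknown constant disturbance $d$ is a fixed parameter of $f$ and of the functions in the next definition, so we omit it from the notation.

**Definition 2.1** ([2, Definition 3.5]). Let $z_k=q(\sigma x_k,u_k,\Delta\sigma x_k)\in\mathbb R^m$ with $q$ continuous. The plant is *Krasovskii passive* if there are continuous functions $S_K,W_K\ge0$ such that, along its trajectories,

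$$S_k:=S_K(x_k,u_k,\Delta x_k),\qquad W_k:=W_K(\sigma x_k,u_k,\Delta\sigma x_k)$$

satisfy

$$\Delta S_k\le-W_k+(\Delta u_k)^\top z_k.\tag{3}$$

It is *strictly Krasovskii passive* if, in addition, $z_k=\Delta y_k$ for an output $y_k=h(\sigma x_k)$ with $h$ continuous, and along its trajectories

$$W_k=0\quad\Longrightarrow\quad\Delta\sigma x_k=0.\tag{4}$$

As in [2], an equilibrium is needed only for stabilization. We introduce it in Section V.

## III. Limit Trajectories of Sampled Discrete-time Systems

The closed loops below are given by continuous equations in three consecutive samples, and their dissipation is a continuous function of the same samples. The next lemma uses nothing else about them.

**Lemma 3.1.** Let $\Phi$ be a continuous vector-valued function and $D\ge0$ a continuous scalar function. Suppose that a bounded sequence of vectors $w_k$ and numbers $V_k\ge0$ satisfy

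$$\Phi(w_k,w_{k+1},w_{k+2})=0,\qquad \Delta V_k\le-D(w_k,w_{k+1},w_{k+2})\tag{5}$$

for all $k\in\mathbb Z_+$. Then every cluster point of $w_k$ is the term $\bar w_0$ of a sequence $\{\bar w_k\}_{k\in\mathbb Z}$ that lies in the closure of $\{w_k\}$ and along which $\Phi$ and $D$ vanish.

*Proof:* Summation gives $\delta\sum_kD(w_k,w_{k+1},w_{k+2})\le V_0$, so the terms of this series tend to zero. Let $w_{k_j}\to\bar w_0$ with $k_j\to\infty$. After passing to a diagonal subsequence, $\bar w_k:=\lim_jw_{k_j+k}$ exists for every $k\in\mathbb Z$. By continuity, $\Phi$ and $D$ vanish along $\bar w$. ∎

We call $\bar w$ a *limit trajectory*.

## IV. Krasovskii-passivity-based Output Consensus

### A. Main Result

Let $E\in\mathbb R^{m\times p}$ satisfy $\ker E^\top=\operatorname{span}\{\mathbf 1\}$. Close the loop with

$$\Delta\xi_k=\beta(\sigma\xi_k,\sigma y_k),\qquad u_k=E\xi_k,\tag{6}$$

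where $\beta$ is continuous, and fix a compact set $\Omega\subset\mathbb R^n\times\mathbb R^p$.

**Assumption 4.1.** There is a function $S_y\ge0$ such that every closed-loop trajectory $(x_k,\xi_k)$ contained in $\Omega$ satisfies

$$\Delta S_y(y_k)\le-(\Delta u_k)^\top\Delta y_k,\tag{7a}$$

$$\Delta\sigma x_k\to0\quad\Longrightarrow\quad\Delta u_k\to0,\tag{7b}$$

$$\Delta u_k\to0\quad\Longrightarrow\quad E^\top\sigma y_k\to0.\tag{7c}$$

**Theorem 4.2.** Let the plant (2) be strictly Krasovskii passive, and let Assumption 4.1 hold. Then every trajectory of (2), (6) contained in $\Omega$ satisfies

$$\lim_{k\to\infty}(y_k-\alpha_k\mathbf 1)=0,\qquad\alpha_k:=\mathbf 1^\top y_k/m.\tag{8}$$

*Proof:* See Appendix I-A. ∎

In [2], condition (7b) is imposed on the plant, and (7a) and (7c) are imposed on the controller. The closed loop is also assumed to be well defined, with $\Omega$ positively invariant. Every trajectory starting in $\Omega$ is then contained in $\Omega$, so Theorem 4.2 includes all of [2, Theorem 5.2].

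For the standard integral controller, boundedness takes over the role of (7b) and (7c).

**Corollary 4.3.** Let $\sigma$ be the midpoint rule and let (2) be strictly Krasovskii passive. Under the controller $\Delta\xi_k=-E^\top\sigma y_k$, $u_k=E\xi_k$, every bounded closed-loop trajectory satisfies (8).

*Proof:* See Appendix I-B. ∎

### B. Illustration by Linear Port-Hamiltonian Systems

With the midpoint rule, consider

$$\Delta x_k=A\sigma x_k+Bu_k+d,\qquad y_k=B^\top H\sigma x_k,\qquad A:=(J-R)H,\tag{9}$$

where $J=-J^\top$ and $H,R\succ0$. Given $M\in\mathbb R^{m\times m}$ and $K\succeq0$, put $L:=M^\top EE^\top M$. The weighted consensus controller of [2] is

$$\Delta u_k=-L\sigma y_k-K(\Delta y_k-\Delta\rho_k),\qquad\Delta\rho_k=\sigma y_k-\sigma\rho_k.\tag{10}$$

By its first equation, the orthogonal projection $\kappa$ of $u_k+K(y_k-\rho_k)$ onto $\ker L$ does not depend on $k$.

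**Theorem 4.4.** Let $B$ have full column rank. For every $\delta>0$ and $d\in\mathbb R^n$, the loop (9), (10) has a unique trajectory from each $(x_0,u_0,\rho_0)$. Each level set of $\kappa$ contains exactly one equilibrium, which is globally exponentially stable within that level set. Moreover, $My_k\to\alpha\mathbf 1$, where $\alpha$ depends on the initial state only through $\kappa$.

*Proof:* See Appendix I-C. ∎

This gives the consensus conclusion of [2, Theorem 5.3] without its three invertibility hypotheses and without $K\succ0$. That theorem also asserts that $\alpha$ is the same for all $(x_0,u_0,\rho_0)$, which is not correct. Indeed, if $n=m$, $J=0$, $d=0$, and $H=R=B=M=K=I$, then $x=u=\rho=\alpha\mathbf 1$ is an equilibrium for every $\alpha$. The value is unique for the realization $u_k=M^\top E\xi_k-K(y_k-\rho_k)$, also given in [2], because it forces $\kappa=0$.

## V. Krasovskii-passivity-based Stabilization

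### A. Main Result

Let $w^*=(x^*,u^*)$ satisfy $f(x^*,u^*)=0$ and $S_K(x^*,u^*,0)=0$. Consider the controller

$$\Delta u_k=\hat z_k,\qquad\hat z_k:=\psi(\sigma u_k,z_k),\tag{11}$$

where $\psi$ is continuous and $\psi(u^*,0)=0$.

**Assumption 5.1.** There are $c>0$ and a continuous function $S_u\ge0$ with $S_u(u^*)=0$ such that the controller satisfies

$$\Delta S_u(u_k)\le-c|\Delta u_k|^2-(\Delta u_k)^\top z_k.\tag{12}$$

Write $w_k=(x_k,u_k)$ and $V_k:=S_k+S_u(u_k)$. Following [2], *detectability* means that every plant trajectory along which $\Delta u_k$, $\hat z_k$, and $W_k$ vanish converges to $w^*$.

Suppose that the closed loop is equivalent to $w_{k+1}=T(w_k)$, with $T$ continuous and $T(w^*)=w^*$. Then $V_k=V(w_k)$ for a continuous function $V$ with $V(w^*)=0$. We put $Z:=V^{-1}(0)$. Stability *relative to* $Z$ means Lyapunov stability with the initial states restricted to $Z$.

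**Theorem 5.2.** Let (2) be Krasovskii passive, and let Assumption 5.1 hold.

(a) Every trajectory of (2), (11) contained in a compact set $\Omega\subset\mathbb R^n\times\mathbb R^m$ approaches the largest invariant subset of $\Omega$ on which $\hat z_k$ and $W_k$ vanish. This set is the union of the closed-loop trajectories in $\Omega$, indexed by $\mathbb Z$, with $\hat z_k\equiv0$ and $W_k\equiv0$.

(b) Assume detectability and the existence of $T$ as above. Then $w^*$ is asymptotically stable if and only if it is stable relative to $Z$. In particular, it is asymptotically stable if $V$ is positive definite near $w^*$.

*Proof:* See Appendix II-A. ∎

Part (a) includes [2, Theorem 4.3(a)]. In [2, Theorem 4.3(b)], neither relative stability nor positive definiteness is assumed, and Section VI-B shows that the conclusion can then fail. The condition that we add comes from the criteria of [6], [7].

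### B. Illustration by Linear Port-Hamiltonian Systems

For (9) with $d=0$, the stabilizing controller of [2] is

$$K_1\Delta u_k=K_2(u^*-\sigma u_k)-\Delta y_k,\qquad K_1,K_2\succ0.\tag{13}$$

**Theorem 5.3.** For $d=0$, every $\delta>0$, and every $B$, the loop (9), (13) has a unique trajectory from each $(x_0,u_0)$. Its equilibrium $(-A^{-1}Bu^*,u^*)$ is globally exponentially stable.

*Proof:* See Appendix II-B. ∎

This is [2, Theorem 4.5] without the rank and invertibility hypotheses.

## VI. Examples

The two examples justify our comments on [2] and are not used in any proof. In both, $\delta=1$ and $\mathbb C$ is identified with $\mathbb R^2$.

### A. Consensus without Convergence of the State

Take $\sigma a_k=a_{k+1}$ and $x=(v,r,\zeta)\in\mathbb R^m\times\mathbb R\times\mathbb C$. Let $y_k=\sigma v_k$ and

$$\Delta v_k=-\sigma v_k+u_k,\qquad\Delta r_k=-|\sigma r_k|\,\sigma r_k,\qquad\Delta\zeta_k=(1-e^{-i\sigma r_k})\,\sigma\zeta_k.$$

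Equivalently, $u_k=2v_{k+1}-v_k$, $r_k=r_{k+1}(1+|r_{k+1}|)$, and $\zeta_{k+1}=e^{ir_{k+1}}\zeta_k$. The first relation gives (7b).

For this $\sigma$, every sequence satisfies $\Delta(|a_k|^2/2)\le(\sigma a_k)^\top\Delta a_k$. Hence (3) holds with

$$S_k=\tfrac12|\Delta v_k|^2+|r_k|,\qquad W_k=|\Delta\sigma v_k|^2+(\sigma r_k)^2,\qquad z_k=\Delta y_k.$$

Condition (4) holds because $r_{k+1}=0$ implies $r_{k+2}=0$ and $\zeta_{k+2}=\zeta_{k+1}$. The controller $\Delta\xi_k=-E^\top\sigma y_k$, $u_k=E\xi_k$ satisfies (7c), and it satisfies (7a) with $S_y=|E^\top y|^2/2$. The loop is well defined since $I+E^\top E/2$ is invertible. Finally, the compact set $\{v=0,\ \xi=0,\ 0\le r\le1,\ |\zeta|=1\}$ is positively invariant. Thus all hypotheses of [2, Theorem 5.2] hold.

Start in this set with $r_0>0$. Then $r_k$ decreases to zero, so $\prod_{k=1}^N(1+r_k)=r_0/r_N\to\infty$ and $\sum_kr_k=\infty$. The point $\zeta_k$ travels around the unit circle infinitely often in steps that tend to zero. Therefore $\sigma x_k$ has no limit.

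### B. Detectability without Stability

Let $P$ be the nearest-point projection of $\mathbb C$ onto the disk $\mathcal D=\{|x-i|\le1\}$, and put $F(x):=P(x)/(1+P(x))$. This map is continuous because $-1\notin\mathcal D$.

A nonzero $x$ lies in $\mathcal D$ exactly when $\operatorname{Im}(1/x)\le-1/2$, and then $1/F(x)=1/x+1$. Hence $F$ maps $\mathbb C$ into $\mathcal D$, and every orbit tends to the fixed point $0$. The fixed point is nevertheless unstable, because the orbit of $-1/(N+i)$ reaches $i$ after $N$ steps.

Take $\sigma a_k=a_k$, $m=1$, and $f(x,u)=F(x)-x$. This plant is Krasovskii passive with $S_K=W_K=0$ and $z_k=0$. The controller $\Delta u_k=-u_k-z_k$ satisfies (12) for all $u_k,z_k$, with $S_u=u^2/2$ and $c=1/2$. Detectability at $(0,0)$ holds, since $\hat z_k=-u_k$ and $x_k\to0$. The closed loop $T(x,u)=(F(x),0)$ thus meets every hypothesis of [2, Theorem 4.3(b)], but its equilibrium is unstable.

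## VII. Conclusion

In this paper, we have proved the sampled-data consensus theorem of [2] by evaluating its hypotheses on trajectories without dissipation. No convergence of the state is needed, and in general none holds. The same lemma has given the convergence part of the stabilization theorem, whose stability part requires relative stability in addition to detectability. For the linear PHSs (9), a change of variables has reduced both problems to the location of eigenvalues.

## Appendix I. Proofs of Theorems in Section IV

### A. Proof of Theorem 4.2

The sequence $w_k=(x_k,\xi_k,y_k)$ is bounded, because $\Omega$ is compact and $h$ and $s$ are continuous. Adding (3) and (7a) gives

$$\Delta\big(S_k+S_y(y_k)\big)\le-W_k.$$

Apply Lemma 3.1, with $\Phi=0$ expressing the closed-loop and output equations and with $D=W_k$. Through any cluster point $(\bar x_0,\bar\xi_0,\bar y_0)$, it provides a closed-loop trajectory $(\bar x_k,\bar\xi_k)$ in $\Omega$, with output $\bar y_k$, along which $W_k$ vanishes.

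By (4), $\sigma\bar x_k$ is constant. Hence $\bar y_k=h(\sigma\bar x_k)$ is constant, and $\sigma\bar y_k=\bar y_0$. Applying (7b) and (7c) to this trajectory yields

$$E^\top\bar y_0=\lim_{k\to\infty}E^\top\sigma\bar y_k=0.$$

All cluster points of the bounded sequence $y_k$ therefore lie in $\operatorname{span}\{\mathbf 1\}$, which is (8). ∎

### B. Proof of Corollary 4.3

For $S_y(y)=|E^\top y|^2/2$, the midpoint rule gives

$$\Delta S_y(y_k)=(E^\top\sigma y_k)^\top E^\top\Delta y_k=-(\Delta u_k)^\top\Delta y_k.$$

So (7a) holds, and the preceding proof gives $\sigma\bar y_k=\bar y_0$ on each limit trajectory. Then $\bar\xi_k=\bar\xi_0-k\delta E^\top\bar y_0$. This sequence is bounded, so $E^\top\bar y_0=0$, and (8) follows as before. ∎

### C. Proof of Theorem 4.4

We begin with three observations that hold for any $B$.

First, suppose that complex vectors satisfy $\lambda\chi=A\chi+Bu$ and $y=B^\top H\chi$. Multiplying by $\chi^\dagger H$ and taking real parts gives

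$$\operatorname{Re}(y^\dagger u)=(\operatorname{Re}\lambda)\,|\chi|_H^2+|H\chi|_R^2.\tag{14}$$

The case $u=0$ shows that $A$ is Hurwitz.

Second, put $\chi_k=\sigma x_k$ and $g_k=A\chi_k+Bu_k+d$. The definition of $\chi_k$ and the state equation in (9) together say that $x_k=\chi_k-\delta g_k/2$ and $x_{k+1}=\chi_k+\delta g_k/2$. The first relation is an affine change of variables $(\chi,u)\mapsto(x,u)$, which is invertible because $A$ is Hurwitz. In these variables, (9) is equivalent to

$$\Delta\chi_k=A\sigma\chi_k+B\sigma u_k+d,\qquad y_k=B^\top H\chi_k.\tag{15}$$

Third, if $G$ is Hurwitz, then

$$\Delta w_k=G\sigma w_k+b\tag{16}$$

is uniquely solvable for $w_{k+1}$ and has a globally exponentially stable equilibrium. Indeed, its iteration matrix has the eigenvalues $(2+\delta\lambda)/(2-\delta\lambda)$, with $\lambda$ an eigenvalue of $G$, and these lie in the open unit disk.

Now fix $\kappa$ and write $u_k=\kappa+\eta_k-K(y_k-\rho_k)$ with $\eta_k\in\operatorname{im}L$. The first equation of (10) becomes $\Delta\eta_k=-L\sigma y_k$. By (15), the loop has the form (16) for $w=(\chi,\eta,\rho)\in\mathbb R^n\times\operatorname{im}L\times\mathbb R^m$, with $b=(d+B\kappa,0,0)$. An eigenvector of $G$ satisfies

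$$\lambda\chi=A\chi+Bu,\qquad\lambda\eta=-Ly,\qquad(\lambda+1)\rho=y,$$

where $y=B^\top H\chi$ and $u=\eta-K(y-\rho)$.

Suppose that $\operatorname{Re}\lambda\ge0$, and write $\eta=Lv$. Then $y^\dagger\eta=(Ly)^\dagger v=-\bar\lambda|v|_L^2$, so

$$y^\dagger u=-\bar\lambda\,|v|_L^2-\frac{\lambda}{\lambda+1}\,|y|_K^2$$

has non-positive real part. By (14), $\chi=0$. Hence $y=\rho=0$ and $B\eta=0$, which gives $\eta=0$. An eigenvector cannot vanish, so $G$ is Hurwitz.

The third observation now gives unique solvability and exponential stability. At the equilibrium, $Ly=0$. Thus $E^\top My=0$, that is, $My=\alpha\mathbf 1$ for some $\alpha$. ∎

## Appendix II. Proofs of Theorems in Section V

### A. Proof of Theorem 5.2

Adding (3) and (12) gives

$$\Delta V_k\le-W_k-c|\hat z_k|^2.\tag{17}$$

By Lemma 3.1, every cluster point of a trajectory in $\Omega$ lies in the set described in (a). This proves (a).

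In (b), necessity is immediate. For sufficiency, let $\mathcal B_r$ denote the open ball of radius $r$ about $w^*$, and fix $\varepsilon>0$. Relative stability provides $r\in(0,\varepsilon)$ such that trajectories from $Z\cap\overline{\mathcal B}_r$ stay in $\mathcal B_\varepsilon$. By (17), $W_k$ and $\hat z_k=\Delta u_k$ vanish along these trajectories, so they converge to $w^*$.

Let $U$ be the set of initial states whose trajectory lies in $\mathcal B_r$ at some time $N\ge1$ and stays in $\mathcal B_\varepsilon$ until then. This set is open, and it contains $Z\cap\overline{\mathcal B}_r$. Hence $V\ge\gamma$ on the compact set $\overline{\mathcal B}_r\setminus U$ for some $\gamma>0$. The neighborhood

$$\mathcal N:=\{w\in\mathcal B_r:V(w)<\gamma\}$$

of $w^*$ is therefore contained in $U$. Since $V$ does not increase, a trajectory from $\mathcal N$ returns to $\mathcal N$ without leaving $\mathcal B_\varepsilon$. By repetition it never leaves $\mathcal B_\varepsilon$, which proves stability.

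Such a trajectory is bounded, so Lemma 3.1 provides a limit trajectory in its closure. That limit trajectory converges to $w^*$ by detectability. The original trajectory thus comes arbitrarily close to $w^*$, and stability makes it converge to $w^*$.

Finally, if $V$ is positive definite near $w^*$, then $w^*$ is isolated in $Z$, and relative stability is automatic. ∎

### B. Proof of Theorem 5.3

Substituting (15) into (13) brings the loop to the form (16) with $w=(\chi,u)$. An eigenvector of $G$ satisfies

$$\lambda\chi=A\chi+Bu,\qquad(\lambda K_1+K_2)u=-\lambda y,\qquad y=B^\top H\chi.$$

Suppose that $\operatorname{Re}\lambda\ge0$. If $\lambda=0$, then $u=0$. Otherwise, $y=-(K_1+K_2/\lambda)u$. In both cases $\operatorname{Re}(y^\dagger u)\le-|u|_{K_1}^2$, so (14) forces $u=0$ and $\chi=0$. Hence $G$ is Hurwitz. The point $(-A^{-1}Bu^*,u^*)$ is an equilibrium by substitution, and the claim follows from the observation on (16). ∎
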